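\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\alg}{\textsc{Malcom-PSGD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rms}[1]{\lVert#1\rVert_{\mathrm{rms}}}
\DeclareMathOperator{\Av}{Av}

\title{A Short Proof of Linear Speedup for\\
Compressed and Sparse Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Campbell, Liu, Woldemariam and Scaglione state that \alg, a decentralized
proximal SGD method with $\ell_1$ regularization and compressed messages,
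converges at the rate $\mathcal{O}(1/\sqrt{nT})$ on non-convex losses, with $n$
nodes and $T$ iterations. Their inequality is false as printed. It evaluates the
projected gradient at the scale of the learning rate, and that quantity can stay
away from zero for all step sizes. We give a short, self-contained proof of the
claimed rate for the projected gradient at a fixed scale, with the same
algorithm and assumptions. The printed right-hand side then holds, constants
included, for all sufficiently large $T$. It holds for every $T$ after adding a
term of order $T^{-4/7}$, and we show that this term cannot be removed. The proof
consists of one induction and one descent inequality, for a Moreau envelope that
ignores small disagreements between nodes.
\end{abstract}

\section{Introduction}

In decentralized learning, nodes train a shared model by exchanging updates with
their neighbors, and for large models these exchanges are expensive. The \alg{}
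algorithm of Campbell et al.~\cite{malcom} lowers the cost by soft-thresholding
each local model and sending only a quantized residual. Its main guarantee,
\cite[Theorem~1]{malcom}, says that the mean squared projected gradient decays as
$\mathcal{O}(1/\sqrt{nT})$. The factor $n$, called linear speedup, is the delicate
part. Each node applies a nonlinear map to its own noisy gradient before any
averaging occurs, so the noise creates a bias that adding nodes does not remove.

\textbf{Related Work.}
The communication scheme is that of \textsc{Choco-SGD} \cite{choco-convex}, which
has linear speedup on smooth non-convex losses \cite{choco}. For proximal SGD on
one node, \cite{ghadimi} controls the projected gradient at the scale of the
learning rate by using large batches. Davis and Drusvyatskiy \cite{dd} handle
constant batches by taking the Moreau envelope as a potential and measuring
stationarity at a fixed scale. Our proof builds on their idea. It was carried to
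networks in \cite{cgs}, and to compressed proximal methods in \cite{cdprox}, the
closest analysis to ours. The method of \cite{cdprox} uses gradient tracking and
needs no gradient bound, but its guarantee has no linear speedup. Speedup for
composite problems is known for other algorithms, based on momentum \cite{dasa}
or on the normal map \cite{hpn,hpj}. Recently, \cite{zxl} proved asymptotic
convergence for a broad family of compressed subgradient methods.

\textbf{The Gap.}
The argument in \cite{malcom} treats the projected gradient as having the same
Lipschitz constant as the gradient of the loss. Its Lipschitz constant can be as
large as the inverse of the learning rate, and the stated inequality fails along
with this step. We therefore do not prove the literal statement; no proof of it
exists. We know of no earlier valid proof of linear speedup for this algorithm.

\textbf{Our Contributions.}
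\begin{itemize}
\item We prove the $\mathcal{O}(1/\sqrt{nT})$ rate for the projected gradient at
scale $1/(4K)$, where $K$ is the smoothness constant (Theorem~\ref{th:main}). The
leading term does not depend on the graph, the compression, the gradient bound or
the regularization. The printed bound follows for large $T$
(Corollary~\ref{cor:printed}).
\item We keep the proof elementary. The argument in \cite{malcom} imports the
gossip theorem of \cite{choco-convex}, a proximal lemma of \cite{ghadimi} and a
tuning lemma of \cite{choco}. Ours uses none of these, and no regularity theory
for the envelope. The non-smooth term is handled by one scalar
inequality,~\eqref{eq:key}.
\item We show that both departures from the printed statement are needed: the
change of scale (Proposition~\ref{prop:scale}) and the extra lower-order term
(Proposition~\ref{prop:sharp}).
\end{itemize}

\section{The Sparse Learning Problem}

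Node $i\in\{1,\dots,n\}$ holds a smooth, possibly non-convex loss
$F_i:\R^d\to\R$. For a penalty $\mu>0$, the network minimizes
\[
\cF=F+h,\qquad F=\frac1n\sum_{i=1}^nF_i,\qquad h(x)=\mu\norm{x}_1 .
\]
We write $\norm{\cdot}$ for the Euclidean norm, $[x]_k$ for the $k$-th entry of
$x$, and a bar for an average over nodes. Subgradients of $h$ lie in
$[-\mu,\mu]^d$, so their norm is at most $B:=\mu\sqrt d$.

\section{The Decentralized Algorithm}

Given a learning rate $\eta$ and a consensus step size $\gamma$, \alg{} starts
from $x_i^{(0)}=y_i^{(-1)}=0$ and repeats
\begin{align*}
z_i^{(t)}&=S_{\eta\mu}\bigl(x_i^{(t)}-\eta\nabla F_i(x_i^{(t)};\xi_i^{(t)})\bigr),\\
y_i^{(t)}&=y_i^{(t-1)}+Q\bigl(z_i^{(t)}-y_i^{(t-1)}\bigr),\\
x_i^{(t+1)}&=z_i^{(t)}+\gamma\sum_jW_{ij}\bigl(y_j^{(t)}-y_i^{(t)}\bigr).
\end{align*}
The source coding in \cite{malcom} is lossless and does not affect the iterates.

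\textbf{Proximal Optimization.}
The soft-thresholding map $S_a$ is the identity minus the projection onto
$[-a,a]^d$. Both maps are $1$-Lipschitz. Since $z=S_{\eta\mu}(x)$ exactly when
$x-z\in\eta\,\partial h(z)$,
\begin{equation}\label{eq:step}
z_i^{(t)}=x_i^{(t)}-\eta\bigl(\nabla F_i(x_i^{(t)};\xi_i^{(t)})+\phi_i^{(t)}\bigr),
\qquad \phi_i^{(t)}\in\partial h(z_i^{(t)}).
\end{equation}

\textbf{Residual Quantization.}
We allow any compressor $Q$, with fresh randomness at each call, such that for
some $\tau\ge1$
\begin{equation}\label{eq:Q}
\E\norm{Q(p)-p}^2\le(1-1/\tau)\norm{p}^2\qquad\text{for all }p\in\R^d .
\end{equation}
After de-normalization, the quantizer of \cite{malcom} with precision $L$ is
\begin{equation}\label{eq:quantizer}
Q(p)=\frac{U}{1+d/L^2},\qquad
[U]_k=m+\frac{\ell}{L}\Bigl\lfloor\frac{L([p]_k-m)}{\ell}+\theta_k\Bigr\rfloor .
\end{equation}
Here $m$ and $m+\ell$ are the least and greatest entries of $p$, and $\theta_k$
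is uniform on $[0,1]$. If $\ell=0$ or $[p]_k=0$, then $[U]_k=[p]_k$.

\begin{lemma}\label{lem:Q}
The quantizer \eqref{eq:quantizer} satisfies \eqref{eq:Q} with $\tau=1+d/L^2$.
\end{lemma}
Appendix~\ref{app:Q} contains the proof.

\textbf{Communication.}
The graph enters only through its spectral gap.
\begin{assumption}[The mixing matrix]\label{as:W}
$W$ is symmetric, nonnegative and doubly stochastic, and
$\delta:=1-|\lambda_2|>0$, where $\lambda_2$ is its second largest eigenvalue in
absolute value.
\end{assumption}

\textbf{Consensus Aggregation.}
By symmetry of $W$, the corrections in the last update sum to zero over the
nodes. Hence $\bar x^{(t+1)}=\bar z^{(t)}$ for every $Q$ and $\gamma$.

\section{Convergence Analysis}

\begin{assumption}\label{as:F}
There are constants $K,G>0$ and $\sigma_i\ge0$ such that:
\begin{enumerate}
\item[i.] Each $\nabla F_i$ is $K$-Lipschitz.
\item[ii.] $\cF^*:=\inf\cF$ is finite.
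\item[iii.] $\norm{\nabla F_i(x_i^{(t)})}\le G$ for all $i,t$. Given the past, the
stochastic gradients of round $t$ are independent, with means
$\nabla F_i(x_i^{(t)})$ and variances at most $\sigma_i^2$.
\end{enumerate}
\end{assumption}
These conditions are taken from \cite{malcom}, where independence across nodes is
implicit in dividing the variance by $n$. Put $\sigma^2=\frac1n\sum_i\sigma_i^2$,
$N=T+1$, and
\[
\Delta=\cF(0)-\cF^*,\qquad M=\sqrt{2G^2+2\sigma^2+B^2},\qquad
\omega=\frac{\delta^2}{82\tau},\qquad R=\frac{KM\Delta}{\omega N}.
\]
The projected gradient at scale $s>0$ and its mean square along the run are
\[
g_s(x)=\frac{x-S_{s\mu}(x-s\nabla F(x))}{s},\qquad
\cE_N(s)=\frac1N\sum_{t=0}^{T}\E\norm{g_s(\bar x^{(t)})}^2 .
\]
For every $s$, the zeros of $g_s$ are exactly the stationary points of $\cF$.
We will use the form
\begin{equation}\label{eq:Gamma}
g_s(x)=\Gamma(\nabla F(x),x/s),\qquad \Gamma(a,b)=b-S_\mu(b-a).
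\end{equation}
The point $\Gamma(a,b)$ is the projection of $b$ onto the cube $a+[-\mu,\mu]^d$,
and $\Gamma$ is $1$-Lipschitz in each argument.

In this notation, \cite[Theorem~1]{malcom} asserts that some constant step sizes
give
\begin{equation}\label{eq:printed}
\cE_N(\eta)\le\cU_N:=
2\sqrt{\frac{K\Delta(\sigma^2+4B^2+GM)}{nN\omega}}+7R^{2/3}+\frac{16K\Delta}{N}.
\end{equation}
(The expectation is omitted there.) Proposition~\ref{prop:scale} refutes this.
The following theorem replaces it.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:W} and~\ref{as:F} and condition \eqref{eq:Q} hold, and
take $\gamma=\delta/(24\tau)$. For every $T\ge0$, the constant learning rate
\eqref{eq:eta} gives
\[
\cE_N\Bigl(\frac1{4K}\Bigr)\le
12\sqrt{\frac{K\Delta\sigma^2}{nN}}+6R^{2/3}+\frac{16K\Delta}{N}
+50B^{2/7}R^{4/7}.
\]
In particular, the asymptotic rate is $\mathcal{O}(1/\sqrt{nT})$.
\end{theorem}

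\begin{corollary}\label{cor:printed}
In the same setting, $\cE_N(1/(4K))\le\cU_N$ whenever
$N\ge Cn^7B^4K\Delta/(\omega M^6)$, where $C$ is an absolute constant.
\end{corollary}

Both are proved in Appendix~\ref{app:main}. The constant $C$ is large, and we have
not optimized it.

\textbf{Remark.}
The potential in the proof is a Moreau envelope whose penalty vanishes on a small
cube $[-\epsilon,\epsilon]^d$. The subgradient chosen by a node can then do harm
only in coordinates where that node is more than $\epsilon$ away from the average.
This makes the harm quadratic in the consensus error. With the usual envelope, the
same estimate is linear in that error and loses the speedup.

\textbf{Remark.}
The proof also covers $\mu=0$. Then $g_s=\nabla F$ for every $s$ and $B=0$, so
\eqref{eq:printed} holds as printed for all $T$.

\section{Lower Bound Analysis}

\textbf{The Scale of the Projected Gradient.}
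Gradient noise moves the iterate by an amount of order $\eta$. Near a kink of $h$,
such a move changes $g_\eta$ by a constant, however small $\eta$ is.

\begin{proposition}\label{prop:scale}
For every $n$ there is an instance of Assumption~\ref{as:F}, with $\mu=1$ and
$\Delta>0$, such that $\cE_N(\eta)\ge1/4$ for all $N\ge2$, all $\eta>0$, and all
$\gamma$, $W$ and $Q$.
\end{proposition}
Since $\cU_N\to0$, inequality \eqref{eq:printed} is false.

\textbf{The Additional Term.}
At a fixed scale, rare large gradient errors still bias the average.

\begin{proposition}\label{prop:sharp}
Let $N=H^7$ for an integer $H\ge10$. There is an instance of
Assumption~\ref{as:F} with $d=2$, $\mu=K=\sigma=1$, $G=2$ and $0<\Delta\le1$ such
that, under exact communication $Q(p)=p$,
\[
\cE_N(1/4)\ge N^{-4/7}/256
\]
for all $n$ and $W$, all $\eta>0$ and all $\gamma\in[0,1]$.
\end{proposition}
For uniform weights on the complete graph, these instances have
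$\cU_N=\mathcal{O}((nN)^{-1/2}+N^{-2/3})$. This is below the lower bound when $H$
and $n/H$ exceed absolute constants. Thus, over the compressors \eqref{eq:Q} and
the usual range of $\gamma$, neither the exponent $4/7$ in Theorem~\ref{th:main}
nor the power $n^7$ in Corollary~\ref{cor:printed} can be improved. The two
propositions are proved in Appendix~\ref{app:rest}. The upper bounds do not use
them.

\section{Conclusion}

\alg{} has the linear speedup claimed for it, provided stationarity is measured
at a scale that does not shrink with the learning rate. A consensus induction and
a single descent inequality suffice to show this. Under a variance bound alone,
thresholding before averaging costs a term of order $T^{-4/7}$. Our argument uses
the coordinatewise structure of the $\ell_1$ norm, and we make no claim for
general regularizers or about the bit rate analysis in \cite{malcom}.

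\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:Q}}\label{app:Q}

\begin{proof}
This is the standard calculation for a rescaled unbiased quantizer
\cite{qsgd,choco-convex}. Each $[U]_k$ has mean $[p]_k$ and lies almost surely in
an interval of length $\ell/L$. Its variance is therefore at most
$\ell^2/(4L^2)\le\norm p^2/L^2$. Adding squared bias and variance,
\[
\E\norm{U/\tau-p}^2\le\Bigl(1-\frac1\tau\Bigr)^2\norm p^2
+\frac{\tau-1}{\tau^2}\norm p^2=\Bigl(1-\frac1\tau\Bigr)\norm p^2 .\qedhere
\]
\end{proof}

\subsection{Matrix Notation and the Consensus Lemma}

Let $X^{(t)},Y^{(t)},Z^{(t)}\in\R^{d\times n}$ have the local vectors as columns.
For a random matrix $X$ of this size, let $X_\perp$ have columns $x_i-\bar x$, and
define the norm $\rms{X}=(\frac1n\E\norm{X}_F^2)^{1/2}$.

\begin{lemma}\label{lem:consensus}
In the setting of Theorem~\ref{th:main}, for any $\eta>0$ and all $t\ge0$,
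\[
\rms{X^{(t)}_\perp}\le A,\qquad \rms{Z^{(t)}_\perp}\le A,\qquad
\text{where }A:=\eta M/\omega .
\]
\end{lemma}
The proof is a direct induction, given in Appendix~\ref{app:consensus}.

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
Let $\kappa=4K$, $g=g_{1/\kappa}$ and $0<\eta\le1/\kappa$. For a parameter
$\beta>0$, set $\epsilon=\beta/(\kappa\sqrt d)$ and
\[
\rho(w)=\frac\kappa2\norm{S_\epsilon(w)}^2,\qquad
\Psi(x)=\min_u\{\cF(u)+\rho(x-u)\}.
\]
For $\epsilon=0$ this would be the potential of \cite{dd}. Envelopes with other
penalties serve as potentials in \cite{cmss}, and $\rho$ is a squared form of the
$\epsilon$-insensitive loss \cite{vapnik}.

The function $\rho$ is $\kappa/2$ times the squared distance to a cube. It is
convex and coercive, and its gradient $\kappa S_\epsilon$ is $\kappa$-Lipschitz.
In particular the minimum is attained, and $\cF^*\le\Psi\le\cF$.

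Fix a round $t$, write $\E_t$ for expectation given the past, and drop the
superscript $(t)$. Let $u$ attain $\Psi(\bar x)$, and put $w=\bar x-u$ and
$p=\nabla\rho(w)$. Optimality of $u$ gives
\[
p=\nabla F(u)+\phi\qquad\text{for some }\phi\in\partial h(u).
\]
Let $v=\frac1n\sum_i\nabla F_i(x_i)+\phi$. Averaging \eqref{eq:step}, we get
\[
\bar z-u=w-\eta(v+\zeta)+\eta(\phi-\bar\phi),
\]
where the averaged gradient noise $\zeta$ has $\E_t\zeta=0$ and
$\E_t\norm\zeta^2\le\sigma^2/n$. Since $\bar x^{(t+1)}=\bar z$, the definition of
$\Psi$ and convexity of $\rho$ give
\begin{align}
\Psi(\bar x^{(t+1)})&\le\cF(u)+\rho(\bar z-u)\notag\\
&\le\cF(u)+\rho\bigl(w-\eta(v+\zeta)\bigr)
+\frac{\eta\kappa}{n}\sum_i\langle S_\epsilon(\bar z-u),\phi-\phi_i\rangle .
\label{eq:split}
\end{align}

\textbf{The proximal step.}
For every node $i$ and coordinate $k$,
\begin{equation}\label{eq:key}
[S_\epsilon(\bar z-u)]_k\,[\phi-\phi_i]_k\le\frac{\mu}{2\epsilon}\,[\bar z-z_i]_k^2 .
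\end{equation}
Only the case where the two factors have the same sign matters, and by symmetry
we may take both positive. Then $[\phi]_k>[\phi_i]_k$, so $[u]_k\ge[z_i]_k$ by
monotonicity of $\partial|\cdot|$. The first factor is thus at most
$[\bar z-z_i]_k-\epsilon\le[\bar z-z_i]_k^2/(4\epsilon)$. The second is at most
$2\mu$, which proves \eqref{eq:key}.

\textbf{The gradient step.}
By smoothness of $\rho$ and $\kappa\eta\le1$,
\begin{align}
\E_t\,\rho\bigl(w-\eta(v+\zeta)\bigr)
&\le\rho(w)-\eta\langle p,v\rangle+\frac\eta2\norm v^2
+\frac{\kappa\eta^2\sigma^2}{2n}\notag\\
&=\rho(w)-\frac\eta2\norm p^2+\frac\eta2\norm{v-p}^2+\frac{2K\eta^2\sigma^2}{n}.
\label{eq:grad}
\end{align}
Here $v-p=\frac1n\sum_i(\nabla F_i(x_i)-\nabla F_i(u))$, so
\begin{equation}\label{eq:vp}
\norm{v-p}^2\le\frac{K^2}n\sum_i\norm{x_i-u}^2
=K^2\norm w^2+\frac{K^2}n\sum_i\norm{x_i-\bar x}^2 .
\end{equation}

\textbf{The projected gradient.}
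Let $q=\norm p+\beta$. We have $\norm{\kappa w-p}\le\kappa\epsilon\sqrt d=\beta$,
and hence $K\norm w\le q/4$. Since $\phi\in\partial h(u)=\partial h(\kappa u)$, we
have $S_\mu(\kappa u+\phi)=\kappa u$, that is,
$p=\Gamma(\nabla F(u),\kappa u+p)$. Comparing this with
$g(\bar x)=\Gamma(\nabla F(\bar x),\kappa\bar x)$ gives
\[
\norm{g(\bar x)}\le\norm p+K\norm w+\norm{\kappa w-p}\le\tfrac54q .
\]
As $\norm p^2=(q-\beta)^2\ge\frac78q^2-7\beta^2$, it follows that
\begin{equation}\label{eq:pg}
\norm p^2-K^2\norm w^2\ge\tfrac{13}{16}q^2-7\beta^2
\ge\tfrac12\norm{g(\bar x)}^2-7\beta^2 .
\end{equation}

\textbf{Summation.}
Insert \eqref{eq:key}--\eqref{eq:pg} into \eqref{eq:split}, noting that
$\cF(u)+\rho(w)=\Psi(\bar x)$ and $\kappa\mu/(2\epsilon)=8BK^2/\beta$. The result
no longer involves $u$. Taking expectations and using Lemma~\ref{lem:consensus},
\[
\E\norm{g(\bar x^{(t)})}^2\le
\frac4\eta\,\E\bigl[\Psi(\bar x^{(t)})-\Psi(\bar x^{(t+1)})\bigr]
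+\frac{8K\eta\sigma^2}{n}+2K^2A^2+14\beta^2+\frac{32BK^2A^2}{\beta}.
\]
Average over $t=0,\dots,T$ and choose $\beta=(BK^2A^2)^{1/3}$, or let $\beta\to0$
if $B=0$. This yields
\begin{equation}\label{eq:anyeta}
\cE_N\Bigl(\frac1{4K}\Bigr)\le\frac{4\Delta}{\eta N}+\frac{8K\eta\sigma^2}{n}
+2(KA)^2+46B^{2/3}(KA)^{4/3}.
\end{equation}
Finally take
\begin{equation}\label{eq:eta}
\eta=\min\Bigl\{\sqrt{\frac{n\Delta}{K\sigma^2N}},\ \frac{\omega R^{1/3}}{KM},\
\frac1{4K},\ \frac{\omega R^{3/7}}{KMB^{2/7}}\Bigr\},
\end{equation}
omitting entries with a zero denominator. (If $\Delta=0$, then $\eta=0$ and the
iterates stay at a minimizer, so there is nothing to prove.) Bounding $1/\eta$ by
the sum of the reciprocals of the entries,
\[
\frac{4\Delta}{\eta N}\le4\sqrt{\frac{K\Delta\sigma^2}{nN}}+4R^{2/3}
+\frac{16K\Delta}N+4B^{2/7}R^{4/7}.
\]
By the first, second and fourth entries of \eqref{eq:eta}, the other terms of
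\eqref{eq:anyeta} are at most $8\sqrt{K\Delta\sigma^2/(nN)}$, $2R^{2/3}$ and
$46B^{2/7}R^{4/7}$, respectively.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:printed}]
Let $P$ be the first term of $\cU_N$. Since $\omega\le1/82$, we have
$12\sqrt{K\Delta\sigma^2/(nN)}\le2P/3$. Since $\sigma^2+4B^2+GM\ge M^2/2$, we also
have $P\ge\sqrt{2MR/n}$. It therefore suffices that
$150B^{2/7}R^{4/7}\le\sqrt{2MR/n}$. Raised to the power $14$, this is the stated
condition on $N$ with $C=(150^2/2)^7$.
\end{proof}

\subsection{Proofs of the Consensus Lemma and the Propositions}\label{app:rest}

\subsubsection{Proof of Lemma~\ref{lem:consensus}}\label{app:consensus}

\begin{proof}
We track the same two errors as \cite{choco-convex}, but use the triangle
inequality in place of a Lyapunov function. By \eqref{eq:step},
\begin{equation}\label{eq:move}
\rms{Z^{(t)}-X^{(t)}}\le\eta\bigl(\sqrt{G^2+\sigma^2}+B\bigr)\le\sqrt2\,\eta M
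\le\tfrac{82}{48}\,\eta M=\tfrac12\gamma\delta A .
\end{equation}
We show by induction that
\[
\rms{Z^{(t)}_\perp}\le A,\qquad \rms{Z^{(t)}-Y^{(t-1)}}\le\delta A/4 .
\]
For $t=0$ both follow from \eqref{eq:move}, because $X^{(0)}=Y^{(-1)}=0$. Assume
them for $t$, and let $D=Y^{(t)}-Z^{(t)}$. By \eqref{eq:Q},
$\rms D\le(1-\frac1{2\tau})\delta A/4$. The update
$X^{(t+1)}=Z^{(t)}+\gamma Y^{(t)}(W-I)$ gives
\begin{align*}
X^{(t+1)}_\perp&=Z^{(t)}_\perp\bigl((1-\gamma)I+\gamma W\bigr)+\gamma D(W-I),\\
X^{(t+1)}-Y^{(t)}&=\gamma Z^{(t)}_\perp(W-I)+\gamma D(W-I)-D .
\end{align*}
The spectral norm of $W-I$ is at most $2$, and $W$ contracts vectors of mean zero
by the factor $1-\delta$. Hence
\begin{align*}
\rms{X^{(t+1)}_\perp}&\le(1-\gamma\delta)A+\frac{\gamma\delta A}2
=A-\frac{\gamma\delta A}2,\\
\rms{X^{(t+1)}-Y^{(t)}}&\le2\gamma A+\frac{\gamma\delta A}2+\frac{\delta A}4
-\frac{\delta A}{8\tau}\le\frac{\delta A}4-\frac{\gamma\delta A}2,
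\end{align*}
where the last step uses $\delta/(8\tau)=3\gamma$ and $\delta\le1$. Adding
\eqref{eq:move} at time $t+1$ completes the induction. The first line also gives
the bound on $X_\perp$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:scale}}

\begin{proof}
Take $d=2$, $\mu=1$ and $F_i(x)=-2\sin[x]_2$ for every $i$. Node $1$ samples
uniformly from the two losses $F_1(x)\pm2n[x]_1$, and the other nodes use exact
gradients. Then $K=G=2$, $\sigma^2=4n$ and $0<\Delta\le2$.

Let $a_t=[\bar x^{(t)}]_1/\eta$. Averaging \eqref{eq:step} gives
$a_{t+1}=a_t\mp2-[\bar\phi^{(t)}]_1$, with a fresh fair sign and
$|[\bar\phi^{(t)}]_1|\le1$. At least one sign makes $|a_t\mp2|\ge2$, so
$|a_{t+1}|\ge1$ with probability at least $1/2$. By \eqref{eq:Gamma},
$|[g_\eta(\bar x^{(t)})]_1|=\min\{|a_t|,1\}$. Hence
$\E\norm{g_\eta(\bar x^{(t)})}^2\ge1/2$ for every $t\ge1$.
\end{proof}

The example also covers two other readings of the projected gradient in
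\cite{malcom}. Averaging the local maps at $\bar x^{(t)}$ changes nothing, since
the $F_i$ are equal. The displacement $(\bar x^{(t)}-\bar z^{(t)})/\eta$ has first
entry $a_t-a_{t+1}$, whose absolute value is always at least $1$.

\subsubsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Write $a_\pm=\max\{\pm a,0\}$ and $r=1/(8H^2)$. Give every node the loss
\[
F(x)=-(1-r)[x]_1+f([x]_2),\qquad f'(y)=-1-\min\{r,(1/r-y)_+\}.
\]
The sampled loss is $F(x)+\xi[x]_1$, where $\xi$ equals $H$ or $-H$ with
probability $1/(2H^2)$ each, and is $0$ otherwise. Then $K=\sigma=1$ and $G=2$ are
valid constants. The first coordinate starts at its optimum. In the second, $\cF$
can fall only along $[0,1/r]$, with slope at most $r$ in size, so $0<\Delta\le1$.
Exact communication gives $X^{(t+1)}=Z^{(t)}((1-\gamma)I+\gamma W)$, and this
mixing matrix is doubly stochastic. It suffices to show $\cE_N(1/4)\ge r^2/4$.

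\textbf{Small learning rates.}
Let $\eta\le r/H$. Since $N\eta r\le H^2/64\le1/r-r$, the second coordinate of
every node equals $t\eta r$ for all $t<N$, and $f'=-1-r$ there. By
\eqref{eq:Gamma}, $\norm{g_{1/4}(\bar x^{(t)})}\ge r$ throughout.

\textbf{Large learning rates.}
Let $\eta>r/H$. Write $a=[x_i^{(t)}]_1/\eta$ and $b=[z_i^{(t)}]_1/\eta$, so that
$b=S_1(a+1-r-\xi)$. From the definition of $S_1$,
\[
|b|\le|a-\xi|,\qquad
b\ge a-r-\xi+2\cdot\mathbf 1\{\xi=H,\ a\le H-2\},\qquad
b_-\le|a_--1+\xi| .
\]
Let $\Av$ denote expectation averaged over all nodes and all $t<N$. For convex
$\psi$ with $\psi(0)=0$, Jensen's inequality at each mixing step gives
\[
\frac1n\sum_i\E\,\psi(a_i^{(N)})\le N\Av[\psi(b)-\psi(a)],
\]
with equality when $\psi$ is linear. We pair this with the three bounds on $b$ in
turn.
\begin{itemize}
\item For $\psi(a)=a^2$, the right side is at most $N$, so
$\E\,\bar a^{(N)}\le\sqrt N$.
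\item For $\psi(a)=a$, we get $\sqrt N\ge N(\pi/H^2-r)$, where
$\pi=\Av[\mathbf 1\{a\le H-2\}]$. Thus $\pi\le1/8+H^{-3/2}\le1/4$.
\item For $\psi(a)=a_-^2$, we get $0\le\Av[2-2a_-]$, so $\Av[a_-]\le1$.
\end{itemize}
By concavity of the minimum and $H\ge10$,
\[
\Av[\min\{\bar a,H\}]\ge\Av[\min\{a,H\}]\ge\tfrac34(H-2)-1\ge H/2 .
\]
By \eqref{eq:Gamma}, $[g_{1/4}(\bar x)]_1$ is the projection of $4\eta\bar a$ onto
$[r-2,r]$. Its absolute value is at least
$\min\{4\eta|\bar a|,r\}\ge(r/H)\min\{\bar a,H\}$. Therefore
$\Av\norm{g_{1/4}(\bar x)}\ge r/2$, and the Cauchy--Schwarz inequality finishes
the proof.
\end{proof}

\end{document}
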